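# Tracking the Best Expert at the Optimal Price per Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the additional loss of an on-line algorithm over the best partition of the trials into $k+1$ segments, each served by one of $n$ experts, when the loss per trial is at most one. Herbster and Warmuth bounded this quantity independently of the number of trials, and Vovk sharpened their bound. We improve both bounds under the same hypotheses. The new price per shift is asymptotically the smallest that those hypotheses allow.

We then determine the minimax additional loss for each bounded convex loss function satisfying a mild regularity condition. If the partition has loss at most $s(k+1)\ln n$, where $s\ge1$, the answer is
$$(k+1)\,\Gamma(s)\ln n+k\int_1^s\Gamma(u)\,\frac{du}{u},$$
where $\Gamma$ is obtained from the constants of the problem without shifts. The formula is correct within a constant factor for all $n\ge2$, and within a factor $1+o(1)$ as $n\to\infty$, uniformly in $k$ and $s$. The algorithm attaining it lets the learning rate of an expert grow as its weight falls. Both of our algorithms keep one weight per expert.

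**Keywords:** on-line learning, shifting experts, minimax bounds, mixability, amortized analysis

## 1. Introduction

A learner predicts a sequence of outcomes with the help of $n$ experts. In trial $t$ it sees their predictions $x_{t,1},\dots,x_{t,n}\in[0,1]$ and announces $\hat y_t\in[0,1]$. The outcome $y_t\in[0,1]$ is then revealed. The learner is charged $L(y_t,\hat y_t)$ and expert $i$ is charged $L(y_t,x_{t,i})$. The data are arbitrary, so the learner is judged by its additional loss over a benchmark built from the experts.

When the benchmark is a single expert, the problem is governed by the pairs $(c,\eta)$ for which the loss function is *realizable* (Section 4). Each such pair gives an algorithm whose loss is at most $c\ln n$ plus $c\eta$ times the loss of the best expert (Vovk, 1998; Haussler, Kivinen & Warmuth, 1998). The loss is *mixable* if $c\eta=1$ is possible. The square loss is mixable and the absolute loss is not.

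Our benchmark is a *partition* $\mathcal P$, which cuts the trials into $k+1$ segments and follows one expert in each. For losses with range $[0,1]$, Theorem 2 of Herbster and Warmuth (1998) states that the VARIABLE-SHARE Algorithm with parameter $\alpha$ has total loss at most
$$c\ln n+c\Big[\eta+\ln\frac1{1-\alpha}\Big]L(\mathcal P)+ck\ln Q,\tag{1}$$
with $Q=(n-1)e^\eta/(\alpha(1-\alpha))$. Vovk (1999) lowered $Q$ to
$$Q_{\rm V}=(n-1)(e^\eta-1+\alpha)/\alpha$$
(see Note 4 of their paper). To our knowledge this has remained the best bound under these hypotheses. After tuning, it charges for about $k\ln(L(\mathcal P)/k)$ nats describing when the shifts occur, at the same price per nat as the $(k+1)\ln n$ nats naming the experts.

Later work has refined the prior on the shifts (Koolen & de Rooij, 2013) and reduced the cost of experts that recur (Bousquet & Warmuth, 2002; Robinson & Herbster, 2021). For the unbounded mix loss, FIXED-SHARE has optimal regret on intervals (Adamskiy, Koolen, Chernov & Vovk, 2016). For linear losses, the bounds of Cesa-Bianchi, Gaillard, Lugosi and Stoltz (2012) and of Chen, Luo and Wei (2021) retain a logarithmic charge for the shift times. That charge is known to be removable for linear losses. This can be done with methods from metrical task systems (Blum & Burch, 2000; Buchbinder, Chen, Naor & Shamir, 2012), and Pasteris, Hicks, Mavroudis and Herbster (2024) do it for all segmentations simultaneously. Those bounds grow as a square root and do not exploit curvature. They leave open what the shift times cost for a given loss function.

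We give two algorithms. The OFFSET Algorithm satisfies (1), under the original hypotheses, with a value of $Q$ that never exceeds $Q_{\rm V}$. As $\alpha\to0$,
$$Q\sim(1-e^{-\eta})\,Q_{\rm V}.$$
The gain in $\ln Q$ is thus unbounded for small learning rates. We prove that no asymptotically smaller $Q$ follows from those hypotheses.

The LADDER Algorithm uses many realizable pairs at once and gives our main result. Let $\Gamma(u)$ be the least value of $(c\eta-1)u+c$ over the realizable pairs. For partitions of loss at most $\hat L\ge(k+1)\ln n$, put
$$s=\frac{\hat L}{(k+1)\ln n},\qquad F=(k+1)\,\Gamma(s)\ln n+k\int_1^s\Gamma(u)\,\frac{du}{u}.\tag{2}$$
For every regular loss function (Section 2), the minimax additional loss is $\Theta(F)$, and it is $(1+o(1))F$ as $n\to\infty$. Each nat of a shift time is therefore paid for at the price of its own scale $u$. Three cases illustrate the formula.

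| Loss | $\Gamma(u)$ | Minimax additional loss |
|---|---|---|
| mixable, best constant $c_*$ | $\to c_*$ | $\sim c_*[(k+1)\ln n+k\ln s]$ as $s\to\infty$, for $k\ge1$ |
| absolute | $\sim\sqrt u$ | $\sim\sqrt{(k+1)\hat L\ln n}$ as $n,s\to\infty$ |
| intermediate (Section 7) | $\Theta(u^\sigma)$, $0<\sigma<\frac12$ | $\Theta\big(\hat L^\sigma((k+1)\ln n)^{1-\sigma}\big)$ |

In the first row the leading term of Herbster and Warmuth turns out to be optimal, and our improvement is a constant per shift. In the second row the order of magnitude is the known one for linear losses, and we obtain the exact constant. In the third row we improve both (1) and the square-root bounds by unbounded factors.

Several ingredients are borrowed. Putting a floor under the weights goes back to Littlestone and Warmuth (1994). Subtracting a constant from multiplicatively updated weights is the shifted entropy idea used by Buchbinder et al. (2012). The state of LADDER is a cumulative sum statistic in the sense of Page (1954), and comparing an expert with the master's own prediction comes from the specialist framework (Freund, Schapire, Singer & Warmuth, 1997). Separate learning rates have been given to different experts (Chernov & Vovk, 2009) and to different time scales (Pasteris et al., 2024). The sources of the lower bound techniques are given in Section 8.

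Section 2 fixes notation, Section 3 describes the algorithms, and Section 4 collects the properties of $\Gamma$. The upper bounds are proved in Sections 5 and 6 and evaluated in Section 7. Section 8 proves the matching lower bounds and states the main result as Theorem 4.

## 2. Preliminaries

Throughout, $n\ge2$ and $L:[0,1]^2\to[0,1]$, with the outcome as first argument. We write $l_{t,i}=L(y_t,x_{t,i})$ and omit $t$ when discussing a single trial. The total loss of algorithm $A$ on a sequence $S$ is $L(S,A)$. A partition $\mathcal P$ with $k$ *shifts* divides $S$ into $k+1$ consecutive segments and assigns an expert to each. Its loss $L(\mathcal P)$ is the sum of the losses of these experts on their segments.

The *minimax additional loss* is
$$R=R(n,k,\hat L)=\inf_A\ \sup_{S,\mathcal P}\ \big[L(S,A)-L(\mathcal P)\big],$$
where $S$ has any finite length, and $\mathcal P$ has at most $k$ shifts and loss at most $\hat L$.

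We call $L$ *regular* if it is continuous and convex in the prediction, $L(0,0)=L(1,1)=0$, and
$$\kappa=\tfrac12\min_x\,[L(0,x)+L(1,x)]>0 .$$
The square, Hellinger and absolute losses are regular.

We write $(z)_+=\max(z,0)$. The letter $C$ denotes a positive constant that depends only on the loss function and may change from one occurrence to the next. A constant $C_\varepsilon$ may also depend on $\varepsilon$. The loss function is fixed in all asymptotic statements.

## 3. The Algorithms

Both algorithms use *prediction functions* $\mathbf{pred}(v,x)$, which combine a tuple $x$ of predictions according to a probability vector $v$. The required property of these functions is given in Section 4.

The OFFSET Algorithm (Figure 1) keeps every weight at least one and predicts using only the excess over one. An expert at the floor has no influence on the prediction, but its weight can start growing at once.

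---

**Parameters:** $\eta>0$ and $0<\alpha<1$. Put
$$\beta=e^{-\eta},\quad \rho=(1-\alpha)\beta,\quad N=\frac{(n-1)(e^\eta-1)}{\alpha},\quad \Psi(w)=\sum_{j\ge0}(w\rho^j-1)_+ .$$

**Initialization:** Every weight equals $w_0$, the solution of $\Psi(w_0)=N/n$.

**Prediction:** Let $v_i=(w_i-1)/\sum_j(w_j-1)$, or $v_i=1/n$ if the denominator is zero. Predict $\mathbf{pred}(v,x)$.

**Loss Update:** Let $Z=\sum_iv_i\beta^{l_i}$ and $w_i^m=w_i\rho^{l_i}/Z$.

**Floor Update:** $w_i\leftarrow\max(1,w_i^m)$.

*Figure 1.* The OFFSET Algorithm.

---

The LADDER Algorithm (Figure 2) keeps a *height* $u_i$ for each expert, which determines its weight $W(u_i)$. The highest experts are aggregated at a small learning rate. Lower experts perturb this aggregate using larger rates, so they regain weight faster. A larger rate has a larger overhead $c\eta-1$, but the overhead is paid only in proportion to the expert's weight.

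---

**Parameters:** $0<\varepsilon\le1$, and pairs $(c_j,\eta_j)$ with prediction functions $\mathbf{pred}_j$ for $0\le j\le J$, such that $\eta_0\le\dots\le\eta_J$ and $\delta_j=c_j\eta_j-1\ge0$. Put
$$\Lambda=e^{\eta_J},\quad \nu=\frac{\varepsilon}{2\Lambda},\quad \gamma=\frac{\varepsilon^2}{6\Lambda^2},\quad \theta_j=\frac{\eta_j}{1+\varepsilon},\quad H=\frac{\ln(n/\gamma)}{\theta_0},$$
and let $h_0=1$ and $h_j=h_{j-1}+1/\theta_j$. Let $W$ be the continuous function on $[-h_J,\infty)$ with $W(0)=\gamma/n$ whose logarithm has slope $\theta_0$ on $[-1,\infty)$ and slope $\theta_j$ on $[-h_j,-h_{j-1}]$.

**Initialization:** Every height is $0$.

**Prediction:** Expert $i$ is a *leader* if $u_i\ge0$. It is a *climber on rung* $j=j(i)\ge1$ if $1-h_j\le u_i<1-h_{j-1}$. It is *dormant* if $u_i<1-h_J$.

Let $v_i$ be proportional to $W(u_i)$ on the leaders and zero elsewhere, and let $a=\mathbf{pred}_0(v,x)$. For each climber $i$, on rung $j$, let
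$$a_i=\mathbf{pred}_j\big((1-\nu,\nu),(a,x_i)\big),\qquad \lambda_i=\frac{W(u_i)}{(1+\delta_j)\nu}.$$
Predict $\hat y=a+\sum_{\text{climbers}}\lambda_i(a_i-a)$.

**Loss Update:** Let $\mu=-\theta_0^{-1}\ln\sum_iv_ie^{-\theta_0l_i}$ and $u_i^m=u_i+\mu-l_i$.

**Clip Update:** Let $\Delta=(\max_iu_i^m-H)_+$ and set $u_i\leftarrow\max(u_i^m-\Delta,\,-h_J)$.

*Figure 2.* The LADDER Algorithm.

---

Since $\sum_i\lambda_i\le\gamma/\nu<1$, the prediction is a convex combination. There is always a leader. Indeed, if $\Delta=0$, the leader of least loss has $l_i\le\mu$ and remains a leader. If $\Delta>0$, some height becomes $H>0$.

Apart from initialization and calls to the prediction functions, OFFSET takes $O(1)$ time per expert and trial. So does LADDER when $\eta_J\le C$, as in our tuning, because a height moves by at most $2$ per trial and so crosses a bounded number of rungs. It makes one call to $\mathbf{pred}_0$ and one two-expert call per climber.

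## 4. Realizable Pairs and Proof Techniques

**DEFINITION 1** (Vovk, 1998; Haussler et al., 1998). *A pair $(c,\eta)$ of positive numbers is realizable, with prediction function* **pred**, *if*
$$L(y,\mathbf{pred}(v,x))\le-c\ln\sum_iv_ie^{-\eta L(y,x_i)}\tag{3}$$
*for all finite tuples $x$, all probability vectors $v$ and all outcomes $y$.*

We always write $\delta=c\eta-1$. The right side of (3) is $1+\delta$ times the *mix loss* $-\eta^{-1}\ln\sum_iv_ie^{-\eta l_i}$. The mix loss lies between the least and greatest $l_i$ in the support of $v$, and it is nonincreasing in $\eta$. For $u\ge1$ define
$$\Gamma(u)=\inf\{\delta u+c:\ (c,\eta)\text{ is realizable}\}.$$

**LEMMA 1.** *Let $L$ be regular.*

*(a) Realizable pairs exist, and each has $\delta\ge0$ and $c\ge\kappa/\ln2$.*

*(b) $\Gamma(u)$ is nondecreasing, $\Gamma(u)/u$ is nonincreasing, and $\Gamma(u)>\kappa$.*

*(c) The infimum is attained. For any choice of minimizers, $\delta$ and $\eta$ are nonincreasing in $u$, and $\eta\le\eta_*:=(1+\Gamma(1))/\kappa$.*

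**Proof:** Convexity and $e^{-\eta l}\le1-(1-e^{-\eta})l$ show that the weighted mean realizes $(1/(1-e^{-\eta}),\eta)$. Now add the inequalities (3) for $y=0$ and $y=1$. With a single expert minimizing $L(0,x)+L(1,x)$ we get $2\kappa\le2\kappa c\eta$. With equally weighted predictions $0$ and $1$ we get $2\kappa\le2c\ln2$. This proves (a), and (b) follows.

A minimizing sequence stays in a compact subset of $(0,\infty)^2$. A limit of realizable pairs is realizable, by continuity and the compactness of the set of predictions. So the infimum is attained.

Let $(c,\eta)$ and $(c',\eta')$ be minimizers at $u<u'$. Adding the two optimality inequalities gives $\delta\ge\delta'$. Optimality at $u$ then gives $c\le c'$, and hence $\eta\ge\eta'$. Finally, $\delta\le\Gamma(u)/u\le\Gamma(1)$ and $c>\kappa$, so $\eta\le\eta_*$. ∎

The share algorithms are analyzed by following weight as it passes from one expert of the partition to the next. Here we instead control a potential that is a sum of convex functions of the individual states. Each state then stays in a bounded range, and the cost of a shift is the size of that range.

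## 5. Offset Analysis

This section needs neither convexity nor regularity of the loss. The function $\Psi$ is convex, vanishes on $[0,1]$, and is strictly increasing on $[1,\infty)$.

**LEMMA 2.** *For $w\ge1$ and $\rho\le\phi\le1/\rho$,*
$$\Psi(\phi w)-\Psi(w)\le\frac{(w-1)(\phi-1)}{1-\rho}+(\phi-1)_+ .$$

**Proof:** By definition, $\Psi(\rho w)-\Psi(w)=-(w-1)$ and $\Psi(w/\rho)-\Psi(w)=w/\rho-1$. Hence equality holds at $\phi=\rho$, $1$ and $1/\rho$. The left side is convex in $\phi$, and the right side is affine between these points. ∎

**LEMMA 3.** *The potential $\Phi=\sum_i\Psi(w_i)$ never exceeds $N$.*

**Proof:** Initially $\Phi=N$. The Floor Update does not change $\Phi$. The Loss Update multiplies $w_i$ by $\phi_i=\rho^{l_i}/Z$, which lies in $[\rho,1/\rho]$ because $\beta\le Z\le1$. Put
$$d=\frac1Z-1,\qquad r=\frac{\beta-\rho}{1-\beta}=\frac{\alpha}{e^\eta-1}=\frac{n-1}{N},$$
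so that $0\le rd\le\alpha$. Every $\phi_i$ is at most $1+d$, and an expert of greatest loss has $\phi_i\le1$. Thus
$$\sum_i(\phi_i-1)_+\le(n-1)d=rdN .$$

Next, $\rho^l$ is a convex function of $\beta^l\in[\beta,1]$. Comparison with its chord gives $\rho^l\le\beta^l-r(1-\beta^l)$. Averaging with $v$ and dividing by $Z$ gives $\sum_iv_i(\phi_i-1)\le-rd$.

Also $(w\rho^j-1)_+\le\rho^j(w-1)$ for $w\ge1$, so $\sum_i(w_i-1)\ge(1-\rho)\Phi$. Summing Lemma 2 over the experts, the new potential satisfies
$$\Phi'\le\Phi-rd\,\Phi+rd\,N\le N.\qquad∎$$

**THEOREM 1.** *Let $L$ have range in $[0,1]$ and let* **pred** *realize $(c,\eta)$. For every sequence $S$ and every partition $\mathcal P$ with $k$ shifts, the* OFFSET *Algorithm satisfies*
$$L(S,A)\le c\ln n+c\Big[\eta+\ln\frac1{1-\alpha}\Big]L(\mathcal P)+ck\ln Q,\qquad Q=\min_{J\ge1}\frac{N+J}{1+\rho+\dots+\rho^{J-1}} .$$

**Proof:** Since $\Psi(w)=\max_{J\ge0}\sum_{j<J}(w\rho^j-1)$, the number $Q$ solves $\Psi(Q)=N$. By Lemma 3 all weights lie in $[1,Q]$. Convexity gives $\Psi(nw_0)\ge n\Psi(w_0)=N$, so $Q/w_0\le n$.

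The updates give $w_{t+1,i}\ge w_{t,i}\rho^{l_{t,i}}/Z_t$. Therefore, for every $i$,
$$L(y_t,\hat y_t)\le-c\ln Z_t\le c\,l_{t,i}\ln\frac1\rho+c\ln\frac{w_{t+1,i}}{w_{t,i}} .$$
Sum over each segment, taking for $i$ its assigned expert. The last term telescopes to at most $c\ln n$ on the first segment and at most $c\ln Q$ on each other segment. ∎

**COROLLARY 1.** *(a) $Q\le Q_{\rm V}$, with strict inequality for $n\ge3$.*

*(b) For fixed $n$ and $\eta$, $Q/Q_{\rm V}\to1-e^{-\eta}$ as $\alpha\to0$.*

*(c) If $m\ge1$ and $\alpha=(e^\eta+e^{-\eta}-2)/m<1$, then $Q\le4mn$.*

**Proof:** We have $Q_{\rm V}=N+n-1$, and $J=1$ gives $Q\le N+1$. This proves (a).

For (b), note that $Q\ge(1-\rho)N$, while each fixed $J$ gives $\limsup Q/N\le(1-\beta)/(1-\beta^J)$.

For (c), take $J=\lceil1/(1-\rho)\rceil$. Then $\rho^J\le\frac12$ and $(1-\rho)J\le2$, so $Q\le2(1-\rho)N+4$. Finally, $(1-\rho)N=(n-1)(m+1-\beta)\le2m(n-1)$. ∎

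With the setting in (c) and small $\eta$, Vovk's constant is of order $mn/\eta$.

## 6. Ladder Analysis

Assume that $L$ is convex in the prediction and that $\mathbf{pred}_j$ realizes $(c_j,\eta_j)$ for each $j$. Let $\psi(u)=\int_{-h_J}^uW$ for $u\ge-h_J$, and let $\psi(u)=0$ for smaller $u$. The potential is $\Phi=\sum_i\psi(u_i)$. Define
$$z_i=\mu-l_i\in[-1,1],\qquad f_j(z)=\frac{\ln(1-\nu+\nu e^{\eta_jz})}{\nu\eta_j},\qquad \tau=\max\big\{e^{-J},\ \delta_1e^{-1},\dots,\delta_Je^{-J}\big\}.$$
The construction of $W$ gives
$$W(-h_j)\le\frac\gamma n\,e^{-j},\qquad W(u+1)\le\Lambda W(u),\qquad W(H)=1.\tag{4}$$

The first two lemmas show that the learner's profit from a climber covers the growth of that climber's potential.

**LEMMA 4.** *If $u\ge1-h_j$ and $|z|\le1$, then $\psi(u+z)-\psi(u)\le W(u)f_j(z)$.*

**Proof:** On $[u-1,u+1]$ the slope of $\ln W$ is at most $\theta_j$. We have $f_j(0)=0$ and $f_j'(0)=1$. Since $\nu\Lambda/(1-\nu)\le\varepsilon$,
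$$(\ln f_j')'(z)=\frac{\eta_j(1-\nu)}{1-\nu+\nu e^{\eta_jz}}\ge\theta_j .$$
So $W(u+z)\le W(u)f_j'(z)$ for $0\le z\le1$, and the reverse inequality holds for $-1\le z\le0$. Integrate from $0$ to $z$. ∎

**LEMMA 5.** *In every trial,*
$$L(y,\hat y)\le(1+\delta_0)(1+\varepsilon\tau)\mu-\sum_{\text{climbers}}W(u_i)f_{j(i)}(z_i).$$

**Proof:** The mix loss of two losses $b$ and $l_i$, with weights $(1-\nu,\nu)$ and rate $\eta_j$, is $b-\nu f_j(b-l_i)$. Its slope in $b$ lies in $[0,1]$. By convexity and realizability, $L(y,\hat y)\le g(L(y,a))$, where
$$g(b)=\Big(1-\sum_i\lambda_i\Big)b+\sum_i\lambda_i(1+\delta_{j(i)})\big[b-\nu f_{j(i)}(b-l_i)\big]$$
and the sums run over the climbers. The slope of $g$ lies in $[0,1+\zeta]$, where $\zeta=\sum_i\lambda_i\delta_{j(i)}$.

Since $\theta_0\le\eta_0$, we have $L(y,a)\le(1+\delta_0)\mu$. Consequently
$$L(y,\hat y)\le g(\mu)+(1+\zeta)\delta_0\mu=(1+\delta_0)(1+\zeta)\mu-\sum_iW(u_i)f_{j(i)}(z_i).$$
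By (4), a climber on rung $j$ has $W(u_i)\le\Lambda e^{1-j}\gamma/n$. Hence $\zeta\le e\Lambda\gamma\tau/\nu\le\varepsilon\tau$. ∎

**LEMMA 6.** *Let $\Phi$ and $\Phi'$ be the potentials before and after a trial, and put $M_0=(1+\delta_0)(1+2\varepsilon\tau)$. Then*
$$L(y,\hat y)+\Phi'-\Phi\le M_0\,\mu-\Delta\qquad\text{and}\qquad\Phi'-\Phi\le\frac\varepsilon2\,\mu-\Delta .$$

**Proof:** The Clip Update increases no term of the potential. If $\Delta>0$, it moves the highest expert from $H+\Delta$ to $H$, through a region where $W\ge1$. So it lowers the potential by at least $\Delta$.

In the Loss Update a leader stays in $[-1,\infty)$, so its term changes by exactly $W(u_i)(e^{\theta_0z_i}-1)/\theta_0$. By the definition of $\mu$, these changes sum to zero.

Since $z_i\le\mu\le1$, the dormant experts together add at most
$$n\mu W(2-h_J)\le\mu\Lambda^2\gamma e^{-J}\le\varepsilon\tau\mu .$$
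Applying Lemma 4 to the climbers and adding Lemma 5 gives the first inequality. For the second, all non-leaders together add at most $n\mu W(1)\le\Lambda\gamma\mu\le\varepsilon\mu/2$. ∎

**THEOREM 2.** *Put $M=1+(1+\varepsilon)(M_0-1)$. For every sequence $S$ and every partition $\mathcal P$ with at most $k$ shifts, the* LADDER *Algorithm satisfies*
$$L(S,A)\le M\,L(\mathcal P)+(1+\varepsilon)M\Bigg[\frac{k+1}{\eta_0}\ln\frac{en}{\gamma}+k\Big(1+\sum_{j=1}^J\frac1{\eta_j}\Big)\Bigg].$$

**Proof:** Let $\Phi_1$ be the initial potential, and put $X=\Phi_1+\sum_t(\mu_t-\Delta_t)$. Sum the inequalities of Lemma 6 over the trials. The final potential is nonnegative, so
$$L(S,A)\le X+(M_0-1)\sum_t\mu_t,\qquad \Big(1-\frac\varepsilon2\Big)\sum_t\mu_t\le X .$$
The second inequality gives $\sum_t\mu_t\le(1+\varepsilon)X$, and the first then gives $L(S,A)\le MX$.

For every expert, $\mu_t-\Delta_t\le l_{t,i}+u_{t+1,i}-u_{t,i}$. Heights start at $0$ and stay in $[-h_J,H]$. Summing along the partition gives
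$$X\le L(\mathcal P)+\Phi_1+H+k(H+h_J).$$
Finally, $\Phi_1\le\gamma/\theta_0\le1/\theta_0$, because $W(u)\le(\gamma/n)e^{\theta_0u}$ for $u\le0$. Substitute the values of $H$ and $h_J$. ∎

The tuning below depends on $k$ and $\hat L$ only through $s$.

**COROLLARY 2.** *Let $L$ be regular, and let $s\ge1$ and $F$ be as in (2). Take $J=\lfloor\ln s\rfloor$, and let $(c_j,\eta_j)$ attain $\Gamma(se^{-j})$. Then the additional loss of* LADDER *over any partition with at most $k$ shifts and loss at most $\hat L$ is at most*
$$(1+C\varepsilon)F+C(k+1)\Gamma(s)\ln(2/\varepsilon).$$

**Proof:** By Lemma 1, both $\eta_j$ and $\delta_j$ are nondecreasing in $j$. Also $\eta_J\le\eta_*$, so $\ln(e/\gamma)\le C\ln(2/\varepsilon)$.

We have $\delta_je^{-j}\le\Gamma(se^{-j})/s\le\Gamma(s)/s$ and $e^{-J}\le e/s$. Thus $\tau\le C\Gamma(s)/s\le C$. It follows that
$$M-1\le\delta_0+C\varepsilon\,\Gamma(s)/s,\qquad(1+\varepsilon)M\le(1+C\varepsilon)(1+\delta_0).$$
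Moreover $(1+\delta_0)/\eta_j\le c_j$. By Theorem 2, the additional loss is at most
$$(k+1)\big[\delta_0s+c_0+C\varepsilon\Gamma(s)\big]\ln n+(1+C\varepsilon)k\sum_{j=1}^Jc_j+C(k+1)\Gamma(s)\ln(2/\varepsilon).$$
Here $\delta_0s+c_0=\Gamma(s)$. Since $\Gamma$ is nondecreasing,
$$\sum_{j=1}^Jc_j\le\sum_{j=1}^J\Gamma(se^{-j})\le\int_1^s\Gamma(u)\,\frac{du}u.\qquad∎$$

## 7. Analysis of Particular Losses

For $q\ge2$ define
$$L_q(y,x)=f(|y-x|),\qquad f(t)=t+\frac{|2t-1|^q-1}{2q}.$$
These losses are regular, with $\kappa=f(\frac12)$. The case $q=2$ is the square loss, and the limit $q\to\infty$ is the absolute loss.

**THEOREM 3.** *As $u\to\infty$:*

*(a) For a regular mixable loss, $\Gamma(u)$ tends to the least $c_*$ such that $(c_*,1/c_*)$ is realizable.*

*(b) For the absolute loss, $\Gamma(u)\sim\sqrt u$.*

*(c) For $L_q$ with $q>2$, $\Gamma(u)=\Theta(u^\sigma)$, where $\sigma=(q-2)/(2q-2)$.*

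**Proof:** (a) Clearly $\Gamma\le c_*$, so the minimizers have $\delta\to0$. Each of their limit points is a realizable pair with $\delta=0$, and hence has $c\ge c_*$.

(b) The pair with $c=\big(2\ln\frac{2}{1+e^{-\eta}}\big)^{-1}$ is realizable for every $\eta>0$ (Haussler et al., 1998). Equally weighted predictions $0$ and $1$ show that no smaller $c$ works. For these pairs $\delta$ is increasing in $\eta$, and as $\eta\to0$ we have $c=1/\eta+O(1)$ and $\delta=\eta/4+O(\eta^2)$. The minimum of $\eta u/4+1/\eta$ is $\sqrt u$.

(c) Put $r=q/(q-2)$. We show that the least realizable $\delta$ at a small rate $\eta$ is $\Theta(\eta^r)$. This least value is nondecreasing in $\eta$, so minimizing $\eta^ru+1/\eta$ then gives the exponent $1/(r+1)=\sigma$.

For the lower estimate, weight the predictions $\frac12\pm d$ equally. For both $y=0$ and $y=1$ the mix loss is
$$\kappa+\frac{(2d)^q}{2q}-\frac{\ln\cosh(\eta d)}{\eta}.$$
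This is at most $\kappa-\eta^r/C$ when $d$ is a small multiple of $\eta^{1/(q-2)}$. One of the two outcomes costs the learner at least $\kappa$, so $\delta\ge\eta^r/C$.

For the upper estimate, predict $a=v\cdot x$. Put $d_i=x_i-a$, and let $g$ be the derivative of $L_q(y,\cdot)$ at $a$. Write $L_q(y,x_i)-L_q(y,a)=gd_i+e_i$. The second derivative of $L_q(y,\cdot)$ is $2(q-1)\big|2|x-y|-1\big|^{q-2}$. It has at most two zeros, each of order $q-2$, so Taylor's formula gives $|d_i|^q/C\le e_i\le C$. Since $\sum_iv_id_i=0$, for small $\eta$ we get
$$\sum_iv_ie^{-\eta(gd_i+e_i)}\le1+\sum_iv_i\Big(2\eta^2g^2d_i^2-\frac{\eta e_i}2\Big)\le1+C\eta(\eta g^2)^r .$$
Now $|g|\le2$, and $g^2\le C\,L_q(y,a)$ because $f'^2\le2f\max f''$. So $L_q(y,a)$ exceeds the mix loss by at most $C\eta^rL_q(y,a)$, as required. ∎

Substituting these estimates in (2) gives the expressions in the table of Section 1.

No tuning of Vovk's bound matches the result for $L_q$. Let $k\ge1$ and let $\hat L/k$ be large. The additional loss allowed by that bound is at least $\delta\hat L+(\alpha/\eta)\hat L+ck\ln Q_{\rm V}$, and $Q_{\rm V}\ge\max(1,\eta/\alpha)$. If $\alpha/\eta\ge\sqrt{k/\hat L}$, this is at least $\sqrt{k\hat L}$. Otherwise it is at least $K\Gamma(\hat L/K)$ with $K=\frac k2\ln(\hat L/k)$. For fixed $n$, it therefore exceeds $F$ by a factor $\Omega\big(\ln^{1-\sigma}(\hat L/k)\big)$.

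## 8. Lower Bounds

We first match Corollary 2, and then show that the constant of Theorem 1 is optimal.

Drawing random experts from a witness of non-realizability is the idea of Vovk (1998). We combine it with the covering argument of rate-distortion theory (Cover & Thomas, 1991), and we repeat the adversary once per shift as Herbster and Warmuth (1998) do. The additional step is a *climb*, which extracts the integral in (2) from the freedom to choose when a shift occurs.

Let $L$ be regular. A *trial law* is a finitely supported distribution of a type $\omega$, an outcome $y$ and a prediction $x$, where $y$ and $x$ are independent given $\omega$. It comes with a function $\xi(\omega,y,x)\ge0$ satisfying $\mathbb E[\xi\mid\omega,y]=1$. The *tilted* law has density $\xi$, and its expectation is written $\tilde{\mathbb E}$. The pair $(\omega,y)$ has the same distribution under both laws.

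Let $a_\omega$ minimize $\mathbb E[L(y,a)\mid\omega]$, and put
$$b=L(y,a_\omega),\quad l=L(y,x),\quad z=b-l,\qquad G=\tilde{\mathbb E}z,\quad D=\tilde{\mathbb E}l,\quad I=\tilde{\mathbb E}\ln\xi .$$
Note that $\mathbb Ez\le0$ and $I\ge0$.

**LEMMA 7.** *For $s\ge1$ and $0<\varepsilon\le\frac1{10}$ there is a trial law with $\xi\le C$ such that $m:=\max(I,D/s)$ is positive and $G\ge(1-\varepsilon)\Gamma(s)\,m$.*

**Proof:** Put $\Gamma'=(1-\varepsilon)\Gamma(s)$. Given $\pi\in[0,1]$, let $c=\pi\Gamma'$ and $\delta=(1-\pi)\Gamma'/s$. We first find a law with a single type such that
$$G>cI+\delta D.\tag{5}$$

If $c\le\kappa$, take $x$ and $y$ to be independent fair bits, with $\xi=2$ when $x=y$ and $\xi=0$ otherwise. Then $G=\kappa$, $D=0$ and $I=\ln2$, so (5) holds.

If $c>\kappa$, put $\eta=(1+\delta)/c\le\eta_*$. The pair $(c,\eta)$ is not realizable, since $\delta s+c<\Gamma(s)$. So there are weights $v_i$ and predictions $x_i$ for which no $a$ satisfies
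$$L(y,a)\le g(y):=-c\ln\sum_iv_ie^{-\eta L(y,x_i)}\quad\text{for all }y.$$
By compactness, finitely many $y$ already exclude every $a$. The loss is convex in $a$, so the minimax theorem gives a distribution on these $y$ with $\min_a\mathbb EL(y,a)>\mathbb Eg(y)$.

Draw $x=x_i$ with probability $v_i$, and set $\xi=e^{g(y)/c-\eta l}\le e^{\eta_*}$. Then $\mathbb Eg=cI+(1+\delta)D$ and $\mathbb Eb=G+D$, which gives (5).

For a fixed law, (5) is a strict affine inequality in $\pi$. Hence finitely many laws suffice for all $\pi\in[0,1]$. By the minimax theorem again, one mixture of them satisfies (5) for all $\pi$ at once. Here the type records the component, so $G$, $D$ and $I$ are linear in the mixture. Taking $\pi=0$ and $\pi=1$ gives $G>\Gamma'm\ge0$.

Finally, $I=0$ would force $\xi=1$ and $G=\mathbb Ez\le0$. So $m>0$. ∎

We need moment bounds that are uniform in $s$. The last one below is related to the link between mixability and Bernstein conditions (van Erven, Grünwald, Mehta, Reid & Williamson, 2015). Put $C_1=1+\Gamma(1)$.

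**LEMMA 8.** *The law of Lemma 7 satisfies*
$$m\le C,\qquad\tilde{\mathbb E}\ln^2\xi\le Cm,\qquad\mathbb Eb\le C_1sm,\qquad\tilde{\mathbb E}z^2\le C\,\Gamma(s)^2m .$$

**Proof:** The first bound follows from $\xi\le C$ and $D\le1$. On a bounded range of $\xi$, both $\xi\ln^2\xi$ and $(\xi-1)^2$ are at most a constant times $\xi\ln\xi-\xi+1$, whose mean is $I$. This gives the second bound, and also $\mathbb E(\xi-1)^2\le Cm$.

Let $(c,\eta)$ attain $\Gamma(s)$. Apply (3) to the distribution of $x$ given $\omega$, and use the optimality of $a_\omega$. Jensen's inequality under the tilted law then gives
$$\mathbb Eb\le-c\,\mathbb E\ln\mathbb E[e^{-\eta l}\mid\omega,y]\le c(\eta D+I)\le(s+\Gamma(s))m\le C_1sm .$$

Next apply (3) to the predictions $a_\omega$ and $x$ with equal weights. As $y$ is independent of $x$ given $\omega$,
$$\mathbb Eb\le(1+\delta)\,\mathbb E(b-z/2)-c\,\mathbb E\ln\cosh(\eta z/2).$$
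We have $\ln\cosh(\eta z/2)\ge\eta^2z^2/C$ and $c\eta^2\ge1/c\ge1/\Gamma(s)$. So $V=\mathbb Ez^2$ satisfies
$$V\le C\,\Gamma(s)\,(\delta\,\mathbb Eb-\mathbb Ez).$$
Here $\delta\,\mathbb Eb\le C_1\Gamma(s)m$. Since $G\ge0$, the Cauchy–Schwarz inequality gives
$$-\mathbb Ez\le G-\mathbb Ez=\mathbb E[(\xi-1)z]\le C\sqrt{mV}.$$
Solving the resulting quadratic inequality gives $V\le C\Gamma(s)^2m$. Finally, $\tilde{\mathbb E}z^2\le CV$. ∎

An *$(s,K)$-block* consists of $\lfloor K/m\rfloor$ independent draws from this law, without tilting. Its *environment* is its sequence of pairs $(\omega,y)$. By Lemma 8, $\mathbb E\sum b\le C_1sK$. The block is *good* if
$$\sum l\le(1+\varepsilon)sK\qquad\text{and}\qquad\sum z\ge(1-3\varepsilon)K\,\Gamma(s).$$

**LEMMA 9.** *There is $K_0\ge(\ln4)/\varepsilon$, depending only on $\varepsilon$ and the loss function, such that the following holds for all $s\ge1$ and $K\ge K_0$. An $(s,K)$-block is good with probability at least*
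$$p_K=\tfrac12e^{-(1+\varepsilon)K}.$$
*With probability at least $1-\varepsilon$, the same bound holds conditionally on the environment.*

**Proof:** Take $K_0$ large enough that $m\le\varepsilon K$. Under the tilted law, Lemmas 7 and 8 give these estimates:

- $\sum\ln\xi$ has mean at most $K$ and variance at most $CK$.
- $\sum l$ has mean and variance at most $sK$.
- $\sum z$ has mean at least $(1-2\varepsilon)K\Gamma(s)$ and variance at most $CK\Gamma(s)^2$.

Let $\mathcal G$ be the event that the block is good and $\sum\ln\xi\le(1+\varepsilon)K$. By Chebyshev's inequality, its tilted probability is at least $1-C/(\varepsilon^2K)$, which is at least $1-\varepsilon/2$ for large $K_0$. By Markov's inequality, a set of environments of probability at least $1-\varepsilon$ gives $\mathcal G$ tilted conditional probability at least $\frac12$.

The tilted density, both unconditionally and given the environment, is $\prod\xi$. On $\mathcal G$ it is at most $e^{(1+\varepsilon)K}$. Both claims follow. ∎

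The adversary is described in Figure 3. One expert is the *incumbent* and the other $n-1$ are *challengers*.

---

**Tournament.** Let $K=(1-3\varepsilon)\ln n$.

1. Play the environment of an $(s,K)$-block. The incumbent and one challenger predict $a_\omega$. The other $n-2$ challengers draw $x$ independently, given $\omega$.
2. Stop early if every challenger's loss in this tournament exceeds $(1+\varepsilon)sK$.
3. A challenger of least loss wins and becomes the incumbent.

**Climb.** Let $p=p_{K_0}$ and $B=2/p$. Let $d$ be the largest integer with $C_1K_0B^{d+1}\le\varepsilon^2s/4$. If $d<1$, do nothing.

1. The incumbent predicts $a_\omega$, and all challengers predict the same draw $x$.
2. An *attempt* plays levels $j=1,\dots,d$, where level $j$ is a $(B^j,K_0)$-block. A level is passed if its block is good and an independent coin shows heads. The coin is biased so that the probability of passing is exactly $p$. The attempt ends at the first level not passed.
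3. Repeat attempts until one passes all $d$ levels. Abandon the climb as soon as the incumbent's loss in it exceeds $\varepsilon s/4$, or after $\lceil p^{-d}/\varepsilon\rceil$ failed attempts.

**Schedule.** Play a tournament. Then, $k$ times, play a climb followed by a tournament.

*Figure 3.* The adversary.

---

**THEOREM 4.** *Let $L$ be regular, $n\ge2$, $k\ge0$ and $\hat L\ge(k+1)\ln n$, and define $s$ and $F$ by (2). For every $0<\varepsilon\le\frac1{10}$,*
$$(1-8\varepsilon)F-C_\varepsilon(k+1)\Gamma(s)\ \le\ R\ \le\ (1+C\varepsilon)F+C(k+1)\Gamma(s)\ln\frac2\varepsilon .\tag{6}$$
*Moreover:*

*(a) $F/C\le R\le CF$.*

*(b) $R/F\to1$ as $n\to\infty$, uniformly in $k$ and $\hat L$.*

*(c) If $L$ is mixable, then also $R/F\to1$ as $s\to\infty$, uniformly in $n\ge2$ and $k\ge1$.*

**Proof:** The upper bound is Corollary 2. For the lower bound, run the adversary of Figure 3.

Given the past and the current type, the outcome is independent of the experts' predictions. So in each trial the learner's conditional expected loss is at least that of $a_\omega$. The number of trials is bounded, and therefore $\mathbb EL(S,A)\ge\mathbb E\sum b$.

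Call $\sum b-L(\mathcal P)$ the *gain* of a partition. It suffices to construct a partition of large expected gain that always has at most $k$ shifts and loss at most $\hat L$. Our partition follows the winner throughout each tournament. In a climb it follows the incumbent until the successful attempt begins, and then shifts to the winner of the next tournament. If no attempt succeeds, it shifts at the end of the climb. It has at most $k$ shifts.

*Tournaments.* The gain is nonnegative, since one challenger predicts $a_\omega$. If the full block is good for some challenger that draws $x$, there is no early stop and the gain is at least $(1-3\varepsilon)K\Gamma(s)$. When $K\ge K_0$, Lemma 9 shows that this fails with probability at most $\varepsilon+e^{-(n-2)p_K}$, where $p_K\ge\frac12n^{2\varepsilon-1}$.

Hence, for all $n$ above a threshold $C_\varepsilon$, the expected gain is at least $(1-8\varepsilon)\Gamma(s)\ln n$, and the winner's loss is always at most
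$$(1+\varepsilon)sK+1\le(1-\varepsilon)s\ln n .$$
For smaller $n$ we skip the tournaments and name arbitrary winners. This forfeits at most $C_\varepsilon(k+1)\Gamma(s)$.

*Climbs.* Suppose $d\ge1$, and ignore abandonment for the moment. The incumbent's expected loss in one attempt is at most
$$\sum_{j=1}^dp^{j-1}C_1K_0B^j\le C_1K_0B\,2^d .$$
The expected number of attempts is $p^{-d}$. By Wald's identity, the incumbent's expected total loss is at most $C_1K_0B^{d+1}\le\varepsilon^2s/4$. Two applications of Markov's inequality show that the climb is abandoned with probability at most $2\varepsilon$.

An abandoned climb has gain zero. Since $\ln B\le(1+2\varepsilon)K_0$, a successful climb has gain at least
$$(1-3\varepsilon)K_0\sum_{j=1}^d\Gamma(B^j)\ \ge\ \frac{1-3\varepsilon}{1+2\varepsilon}\int_1^{B^d}\Gamma(u)\,\frac{du}u .$$
By the choice of $d$ we have $1\le s/B^d\le C_\varepsilon$. The expected gain is therefore at least
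$$(1-7\varepsilon)\int_1^s\Gamma(u)\,\frac{du}u-C_\varepsilon\Gamma(s).$$
This also holds when $d<1$, for then $s\le C_\varepsilon$.

The gain is never negative, so the partition loses no more in a climb than the incumbent does. When $d\ge1$ we have $\varepsilon s/4\ge1$, and this loss is at most $\varepsilon s/4+1\le\varepsilon s\ln n$.

Altogether $L(\mathcal P)\le(k+1)s\ln n=\hat L$ in every realization. Adding the expected gains proves (6).

*Consequences.* By (6), $R/F\to1$ whenever $F/((k+1)\Gamma(s))\to\infty$. This ratio is at least $\ln n$, which gives (b). For a mixable loss and $k\ge1$ it is at least $(\kappa\ln s)/(2c_*)$, which gives (c).

For (a), fix $\varepsilon=\frac1{10}$. In view of (6), it suffices to prove $R\ge(k+1)\Gamma(s)/C$. Put $s'=s/(8K_0)$.

If $s'\ge1$, play $k+1$ blocks with parameters $(s',K_0)$. One expert draws $x$ and the others predict $a_\omega$. Stop a block early if all losses in it exceed $(1+\varepsilon)s'K_0$, and follow the best expert in each block. Its loss is at most $1.1s/8+1\le s\ln2$. Its expected gain is at least $0.7\,p_{K_0}K_0\Gamma(s')$, which is at least $\Gamma(s)/C$ by Lemma 1(b).

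If $s'<1$, then $\Gamma(s)\le C$. Play $k+1$ trials with fair binary outcomes, in which two of the experts predict $0$ and $1$. The learner's expected loss is at least $(k+1)\kappa$, and some partition has loss zero. ∎

We return to Theorem 1. For $\beta=e^{-\eta}$, consider
$$L^{(\eta)}(y,x)=-\frac1\eta\ln\big(1-(1-\beta)|y-x|\big).$$
This loss has range $[0,1]$. The weighted mean realizes $(1/\eta,\eta)$, because $e^{-\eta L^{(\eta)}}$ is concave in $x$.

**THEOREM 5.** *Fix $n\ge2$ and $\eta>0$, and let $c=1/\eta$. Suppose that for each $\alpha$ some algorithm satisfies the bound of Theorem 1 for $L^{(\eta)}$, with $Q'$ in place of $Q$ and any finite constant in place of $c\ln n$. Then $Q'\ge(1-o(1))Q$ as $\alpha\to0$.*

**Proof:** We use binary outcomes and a normalization argument in the manner of Shtarkov (1987). Every prediction $x$ defines a probability $e^{-\eta L^{(\eta)}(y,x)}/(1+\beta)$ on $y\in\{0,1\}$. The predictions $0$ and $1$ give the outcome $1$ probabilities $p=\beta/(1+\beta)$ and $1-p$, respectively.

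Put $h=\lceil\alpha^{-1/3}\rceil$ and $T=\lceil\alpha^{-3/2}\rceil$. A *phase* has two parts.

In the first part the incumbent predicts $0$ and all challengers predict $1$. Let $Y_t$ be the number of ones minus the number of zeros in its first $t$ trials. This part ends when $Y_t$ exceeds its running minimum by $h$, or after $T+h^2$ trials.

In the second part each challenger in turn receives $h$ trials in which it alone predicts $1$, the other experts predicting $0$. The first challenger whose trials contain the most ones becomes the incumbent.

For the outcome string $\mathbf y$ of a phase, let $i(\mathbf y)$ be this challenger. Let $t(\mathbf y)$ be the last time at which $Y$ is minimal in the first part, or $1$ if that time is $0$. The partition shifts to $i(\mathbf y)$ after trial $t(\mathbf y)$. Write $\lambda(\mathbf y)$ for its loss in the phase and $P(\mathbf y)$ for the probability that its predictions give to $\mathbf y$. Put
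$$\Sigma=\sum_{\mathbf y}P(\mathbf y)(1-\alpha)^{\lambda(\mathbf y)} .$$
By the assumed bound, the algorithm gives $k$ consecutive phases $\mathbf y_1,\dots,\mathbf y_k$ probability at least a fixed positive constant times
$$Q'^{-k}\prod_{j=1}^kP(\mathbf y_j)(1-\alpha)^{\lambda(\mathbf y_j)}.$$
These probabilities sum to one. Letting $k\to\infty$ gives $Q'\ge\Sigma$.

To estimate $\Sigma$, fix $1\le t\le T$ and a challenger $i$. Draw a phase from the probabilities of the incumbent for $t$ trials, and from those of $i$ afterwards. Imagine the walk $Y$ continued indefinitely. By the gambler's ruin formula, it is at least $Y_t$ at all earlier times with probability at least $1-\beta$. Independently, it exceeds $Y_t$ at all later times with probability $(1-p)(1-\beta)$.

Uniformly in $t$, the following all hold with probability $1-o(1)$:

- The first part does not end by time $t$. The exception has probability at most $T\beta^h$.
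- The walk rises by $h$ within $h^2$ trials after time $t$.
- Challenger $i$ wins the second part.
- Following the incumbent for $t$ trials and then $i$ costs at most $pt+\alpha^{-4/5}$, by Chebyshev's inequality.

When all of these events occur, $t(\mathbf y)=t$ and $i(\mathbf y)=i$. The corresponding sets of strings are disjoint for different pairs $(t,i)$. Hence
$$\Sigma\ge(1-o(1))(n-1)(1-p)(1-\beta)^2\sum_{t=1}^T(1-\alpha)^{pt}=(1-o(1))\frac{(n-1)(1-\beta)^2}{\alpha\beta}.$$
The last fraction is $(1-\beta)N$, which is asymptotic to $Q$ by Corollary 1. ∎

## 9. Conclusion

The VARIABLE-SHARE bound can be improved at two levels. If only one realizable pair and the range of the loss are known, the best constant in (1) as $\alpha\to0$ is asymptotic to $(n-1)(e^\eta+e^{-\eta}-2)/\alpha$. If all realizable pairs of a regular loss are available, the time of a shift costs $\int_1^s\Gamma(u)\,du/u$. The logarithm for mixable losses and its absence for linear losses are the two extreme cases of this integral.

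Some questions remain. For a fixed number of experts and losses such as the absolute loss, Theorem 4 gives the order of magnitude but not the constant. The tuning of LADDER requires $s$ in advance. Finally, all our arguments use a bounded loss, and we do not know the corresponding formula for general unbounded losses.
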